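\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\usepackage[numbers]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\text{\normalfont SW}}
\newcommand{\OPT}{\text{\normalfont OPT}}

\allowdisplaybreaks

\title{\bf The Price of Best-of-Both-Worlds Fairness \\ with Few Unallocated Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

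\maketitle

\begin{abstract}
We study lotteries over allocations of indivisible items that are envy-free in expectation and envy-free up to one item (EF1) in every outcome. For $n$ agents with normalized subadditive valuations, and when items may be left unallocated, we show that the price of such lotteries in terms of social welfare is $\sqrt{n/2}+O(1)$. Every outcome of our lottery is even envy-free up to any item (EFX), and leaves unallocated a set of at most $n-1$ items that no agent envies. For normalized additive ternary valuations, we obtain tight bounds with lotteries that allocate all items and have EF1 outcomes: the price is $\sqrt{n}/2+O(1)$ when the three value levels are common to all agents, and $\sqrt{n/2}+O(1)$ when each agent has her own.
\end{abstract}

\textbf{Keywords:} Fair division; Best-of-both-worlds fairness; EF1 and EFX allocations; Price of fairness

\section{Introduction}
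Indivisible items cannot always be divided without envy, and there are two standard responses to this. One is to tolerate envy that is due to a single item. The other is to draw the allocation at random, so that there is no envy in expectation. Each has a cost in social welfare, and for additive valuations each cost is known to be a factor of order $\sqrt{n}$, where $n$ is the number of agents~\citep{Barman2020,Bei2021,Bertsimas2011,Caragiannis2012}. For such valuations the two guarantees can also be provided together, by what is known as a best-of-both-worlds lottery~\citep{Aziz2020,Freeman2020}. However, these lotteries may lose a factor of $n$. In this paper we ask how much welfare has to be lost to obtain both guarantees.

\subsection{The General Model} \label{sec:model}
There is a set $N$ of $n\geq 2$ {\em agents} and a finite set $M$ of {\em indivisible items}. Agent $i$ has a {\em valuation} $v_i:2^M\rightarrow\mathbb{R}_{\geq 0}$, which is always assumed to be monotone with $v_i(\varnothing)=0$. It is {\em subadditive} if $v_i(S\cup T)\leq v_i(S)+v_i(T)$ for all $S,T\subseteq M$, and {\em additive} if $v_i(S)=\sum_{g\in S}v_i(g)$ for all $S\subseteq M$. Following \citet{KV2025}, we call additive valuations {\em ternary} if there are levels $a>b>0$ such that $v_i(g)\in\{a,b,0\}$ for all $i$ and $g$. If the levels may depend on the agent, we call them {\em personalized ternary}.

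An {\em allocation} $\bA=(A_i)_{i\in N}$ gives pairwise disjoint {\em bundles} of items to the agents. Its {\em pool} is the set $P=M\setminus\bigcup_i A_i$ of unallocated items, and it is {\em complete} if $P=\varnothing$. We use two relaxations of envy-freeness, which go back to \citep{Budish2011,Lipton2004} and \citep{Caragiannis2019}, respectively. The second implies the first.

\begin{definition}
An allocation $\bA$ is {\em envy-free up to one item} (EF1) if, for all agents $i,j$ with $A_j\neq\varnothing$, the inequality $v_i(A_i)\geq v_i(A_j\setminus\{g\})$ holds for some $g\in A_j$. It is {\em envy-free up to any item} (EFX) if the inequality holds for every $g\in A_j$.
\end{definition}

A {\em lottery} is a probability distribution over allocations. It is complete if every allocation in its support is complete. We write $u_i=\E[v_i(A_i)]$ for the expected value of agent $i$.

\begin{definition}
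A lottery is {\em ex-ante envy-free} if $u_i\geq\E[v_i(A_j)]$ for all agents $i,j$. It is {\em best-of-both-worlds fair} (BoBW) if, in addition, every allocation in its support is EF1.
\end{definition}

The {\em social welfare} of a lottery $L$ is $\SW(L)=\sum_i u_i$, and $\OPT=\max_{\bA}\sum_i v_i(A_i)$ is the optimal social welfare. Valuations are {\em normalized} if $v_i(M)=1$ for every agent $i$. A BoBW lottery may lose welfare even when an optimal allocation is EF1. For example, take two items and additive values $v_1=(1,0)$ and $v_2=(3/4,1/4)$. Giving item $i$ to agent $i$ is EF1 and has welfare $5/4$. But agent $2$ is envious ex ante unless agent $1$ gets the first item with probability at most $2/3$, which limits the welfare to $7/6$.

\begin{definition}
For a class of normalized valuations, the {\em price of BoBW fairness} is
\begin{align*}
\sup_I \frac{\OPT(I)}{\max\{\SW(L): L \text{ is a BoBW lottery for } I\}},
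\end{align*}
where $I$ ranges over the instances with $n$ agents and valuations in the class.
\end{definition}

For EF1 alone, the corresponding price is $\Omega(\sqrt n)$ for additive valuations~\citep{Bei2021} and $O(\sqrt n)$ for subadditive ones~\citep{Barman2020}. \citet{KV2025} asked whether ternary valuations make EF1 cheaper. They showed that the order of growth does not improve, by a lower bound of $n/(2\sqrt n-1)$ for square $n$. For ex-ante envy-freeness alone and additive valuations, the same quantity $n/(2\sqrt n-1)$ is an upper bound, achieved by the fractional allocation of maximum Nash welfare~\citep{Bertsimas2011}.

For both requirements together, we are not aware of a previous upper bound below $n$, even for additive valuations. The lotteries of \citet{Freeman2020} and \citet{Aziz2020} use only the agents' rankings of the items, and no such rule can guarantee a ratio better than $n$~\citep{Halpern2021}.

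\subsection{Our Contribution}
Our main result determines the price of BoBW fairness up to an additive constant. For additive as well as for subadditive valuations, it lies between
\begin{align*}
\sqrt{n/2}-2 \qquad\text{and}\qquad \sqrt{(n+1)/2}+3.
\end{align*}
The lower bound (Section~\ref{sec:lower}) needs only personalized ternary valuations. It exceeds the bound $n/(2\sqrt n-1)$ by a factor tending to $\sqrt 2$, because the same agents can restrict one group through ex-ante envy and another group through EF1.

The upper bound (Section~\ref{sec:subadditive}) comes from a more general theorem. For subadditive valuations and any allocation $\bO$, there is an ex-ante envy-free lottery in which each agent $i$ gets at least a $1/(1+x_i)$ fraction of her value in $\bO$, for some $x_i \geq 0$ with $\sum_i x_i\leq 2n$. Each outcome is EFX, and its pool has fewer than $n$ items and is envied by nobody. The theorem also gives such a lottery whose expected values achieve one third of the optimal Nash welfare, and its fairness guarantees hold for all monotone valuations. The idea is to put prices on bundles, and to maintain EFX with respect to what an agent has left {\em after} paying for her bundle. Bundles can then be passed to the highest bidders without breaking EFX, and a fixed point argument balances the expected payments.

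This lottery is not complete in general. For subadditive valuations and EFX outcomes this is unavoidable (Example~\ref{ex:complete}), although the pool can be handed out at the cost of a factor $2$ in fairness (Corollary~\ref{cor:complete}). We do not know whether complete BoBW lotteries achieve a ratio of $O(\sqrt n)$ for all additive valuations. Our proof also does not give a polynomial-time algorithm.

For ternary valuations, complete lotteries suffice (Section~\ref{sec:ternary}). The price is $\sqrt{n/2}+O(1)$ with personalized levels and $\sqrt n/2+O(1)$ with common levels. So, for BoBW fairness, the restriction studied by \citet{KV2025} does help: it improves the leading constant by a factor of exactly $\sqrt2$.

\subsection{Other Related Work}
\citet{Freeman2020} showed that BoBW fairness is incompatible with ex-ante Pareto optimality, which they recovered by weakening EF1. For subadditive valuations, \citet{Feldman2024} gave complete lotteries that are ex-ante $1/2$-envy-free and have EF1 and $1/2$-EFX outcomes. \citet{Kavitha2025} combined EFX and an unenvied pool with ex-ante $1/2$-envy-freeness for monotone valuations. With a pool of fewer than $n$ items, they obtained ex-ante $1/2$-proportionality for subadditive valuations. As far as existence is concerned, Theorem~\ref{thm:main} strengthens both of their guarantees to exact ex-ante envy-freeness. For deterministic and possibly incomplete allocations, the price of EFX is $\Theta(\sqrt n)$ for additive valuations~\citep{Bu2022}, and EFX is compatible with half of the optimal Nash welfare for subadditive valuations~\citep{BarmanSuzuki}. The price of a different notion for lotteries, interim envy-freeness, was studied in~\citep{Caragiannis2021}.

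We build on several known ideas. The updates in Algorithm~\ref{alg:PB} are priced versions of those that \citet{Chaudhury2021} use to find EFX allocations with a small pool. Growing bundles inside those of an optimal allocation is a technique from \citep{Barman2020,BarmanSuzuki,Bu2022}. Payments that remove envy are standard in fair division with money~\citep{Halpern2019}. Equal budgets of artificial money are due to \citet{HZ1979}, and \citet{ColeTao2021} obtain envy-free lotteries from a fixed point over agent weights. The lottery in Section~\ref{sec:ternary} is essentially that of \citet{Aziz2020}; what we add there is the welfare analysis.

\section{A Lower Bound for $n$ Agents} \label{sec:lower}
The instance below has two small groups of agents with disjoint interests, and a large group that values everything. Ex-ante envy-freeness limits the first small group. EF1 limits the second, by the counting argument of \citep{Bei2021,KV2025}.

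\begin{theorem}\label{thm:lower}
For $n\geq5$ agents with normalized personalized ternary valuations, the price of BoBW fairness is at least $\sqrt{n/2}-2$.
\end{theorem}

\begin{proof}
Let $k\geq1$ be the largest integer with $2k^2+3k\leq n$. Then $n<2(k+2)^2$, and so $k>\sqrt{n/2}-2$. There are $k$ {\em large} items, and $2k^2$ {\em small} items split into $k$ blocks of size $2k$. The agents form three groups.
\begin{itemize}
\item Group $X$ has one agent per large item. She has value $1$ for that item and $0$ for all others.
\item Group $Y$ has one agent per block. She has value $\frac1{2k}$ for each item of that block and $0$ for all others.
\item Group $Z$ has the remaining $n-2k$ agents. They have value $\frac{2}{2k+1}$ for each large item and $\frac{1}{2k^2(2k+1)}$ for each small item.
\end{itemize}
The valuations are normalized, $\OPT\geq 2k$, and $|Z|\geq k(2k+1)=|M|$.

Fix any BoBW lottery. The agents of $Z$ have the same valuation, so their total expected value is at most $1$, and one of them has expected value at most $\frac1{k(2k+1)}$. Suppose that an agent of $X$ gets her large item with probability $y$. Ex-ante envy-freeness gives
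\begin{align*}
y\cdot\frac{2}{2k+1}\leq\frac1{k(2k+1)},
\end{align*}
that is, $y\leq\frac1{2k}$. Hence, $X$ contributes at most $1/2$ to the social welfare.

If an agent of $Y$ gets two or more items in some outcome, then some agent of $Z$ gets nothing, since $|Z|\geq|M|$. The latter values every item positively, so the outcome is not EF1. Hence, every agent of $Y$ has value at most $\frac1{2k}$ in every outcome, and $Y$ also contributes at most $1/2$. The social welfare is thus at most $2$, and the price is at least $k$.
\end{proof}

\section{Subadditive Valuations} \label{sec:subadditive}
The matching upper bound will follow from the next theorem, which does not assume normalization.

\begin{theorem}\label{thm:main}
For any monotone valuations, there is an ex-ante envy-free lottery such that every allocation $\bA$ in its support has the following properties:
\begin{itemize}
\item[(i)] $\bA$ is EFX;
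\item[(ii)] its pool $P$ satisfies $|P|\leq n-1$ and $v_i(P)\leq v_i(A_i)$ for every agent $i$;
\item[(iii)] the agents can be ordered so that $i$ precedes $j$ whenever $v_i(A_j)>v_i(A_i)$.
\end{itemize}
If the valuations are subadditive, then, for any given allocation $\bO$, the lottery can be chosen so that there are numbers $x_i\geq0$ with
\begin{align}\label{eq:main}
\sum_{i\in N}x_i\leq 2n \qquad\text{and}\qquad v_i(O_i)\leq(1+x_i)\,u_i \quad\text{for every } i\in N.
\end{align}
\end{theorem}

We first construct a single allocation for any fixed vector $\bw$ of positive weights, where $w_i$ converts the value of agent $i$ into artificial money. A {\em priced allocation} $(\bA,\bp)$ attaches a price $p_i\geq0$ to each bundle $A_i$. The {\em surplus} of agent $i$ is
\begin{align*}
s_i=w_iv_i(A_i)-p_i.
\end{align*}
A set $S\subseteq M$ is {\em cheap} if $w_iv_i(S)\leq s_i$ for every agent $i$. By monotonicity, subsets of cheap sets are cheap. A set is {\em critical} if it is not cheap but all of its proper subsets are. Every set that is not cheap contains a critical one. We call $(\bA,\bp)$ {\em stable} if
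\begin{itemize}
\item[(S1)] $s_i\geq0$ and $s_i\geq w_iv_i(A_j)-p_j$ for all agents $i,j$; and
\item[(S2)] every proper subset of every bundle is cheap.
\end{itemize}
Since $s_i\leq w_iv_i(A_i)$, no agent prefers a cheap set to her own bundle, so (S2) implies EFX. By (S1), every bundle of price $0$ is cheap. We use two operations on stable priced allocations.

\medskip
\noindent
{\bf Discounting.}
Call an agent a {\em root} if her bundle has price $0$, and draw an arc from $i$ to $j$ if $s_i=w_iv_i(A_j)-p_j$. Let $R$ be the set of agents reachable from the roots, including the roots themselves. If $R\neq N$, we lower the prices of all agents outside $R$ at the same rate. No surplus decreases, so (S2) is preserved. An inequality of (S1) loses slack only if $i\in R$ and $j\notin R$, and these inequalities are strict by the definition of $R$. We stop when one of them becomes an equality or one of the lowered prices reaches $0$. In either case $R$ grows, and we repeat until $R=N$. We then fix a spanning forest of arcs with one tree for each root, directed away from that root.

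\medskip
\noindent
{\bf Selling a critical set.}
Suppose that such a forest is given. For a critical set $S$, let
\begin{align*}
\rho(S)=\max_{i\in N}\,\big(w_iv_i(S)-s_i\big)>0.
\end{align*}
Choose an agent attaining the maximum as the {\em buyer} of $S$, and let $z(S)$ be the root of her tree. To {\em sell} $S$, consider the path in this tree from $z(S)$ to the buyer. Each agent on the path, other than the buyer, takes the bundle of her successor at its current price. The buyer takes $S$ at price $\rho(S)$. The former bundle of $z(S)$ is released, and any of its items that are not in a new bundle go to the pool. By the definitions of the arcs and of $\rho(S)$, no surplus changes.

\medskip

These operations are combined in {\sc Priced-Bundles} (PB); see Algorithm~\ref{alg:PB}. Throughout, $P$ denotes the current pool.

\begin{algorithm}[ht]
\caption{\sc Priced-Bundles (PB)}
\label{alg:PB}
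\KwIn{positive weights $\bw$ and an allocation $\bO$}
$A_i\gets\varnothing$ and $p_i\gets0$ for each $i\in N$ (so every agent is a root)\;
\While{$P\cap O_i$ is not cheap for some $i\in N$}
{
    Sell a critical subset of $P\cap O_i$\;
    Discount\;
}
\While{$P$ is not cheap or $|P|\geq n$}
{
    \eIf{$P$ is not cheap}
    {
        Sell a critical subset of $P$\;
    }
    {
        Choose a different item $g_z\in P$ for each root $z$\;
        \eIf{$A_z\cup\{g_z\}$ is cheap for some root $z$}
        {
            $A_z\gets A_z\cup\{g_z\}$ for one such $z$, keeping $p_z=0$\;
        }
        {
            Choose a critical set $S_z\subseteq A_z\cup\{g_z\}$ for each root $z$\;
            Find a cycle $C$ of the map $z\mapsto z(S_z)$ on the roots\;
            Sell the sets $S_z$, $z\in C$, simultaneously\;
        }
    }
    Discount\;
}
\Return $(\bA,\bp)$\;
\end{algorithm}

\begin{lemma}\label{lem:PB}
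For monotone valuations, PB returns a stable priced allocation whose pool is cheap and has at most $n-1$ items. If the valuations are subadditive, there are also numbers $x_i\geq0$ with
\begin{align}\label{eq:outcome}
\sum_{i\in N}x_i\leq n+\sum_{i\in N}p_i \qquad\text{and}\qquad w_iv_i(O_i)\leq(1+x_i)(1+s_i)\quad\text{for every } i\in N.
\end{align}
\end{lemma}

\begin{proof}
The initial priced allocation is stable, and discounting preserves stability. We check the other three updates.

First, suppose that a critical subset $S$ of the pool is sold. The bundles remain disjoint. Surpluses do not change, and the surviving bundles keep their prices, so (S1) and (S2) still hold for them. For the new bundle $S$, (S1) holds by the definition of $\rho(S)$, and (S2) holds since $S$ is critical.

Next, suppose that the sets $S_z$, $z\in C$, are sold. The cycle $C$, possibly of length one, exists because the map sends the finite nonempty set of roots to itself. The map permutes $C$. Hence, the paths used by the sales lie in different trees, and the released bundles are exactly $A_z$ for $z\in C$. The sets $S_z\subseteq A_z\cup\{g_z\}$ are therefore disjoint from each other and from all surviving bundles. Stability follows as before.

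Finally, suppose that $A_z$ is replaced by the cheap set $A_z\cup\{g_z\}$. Then
\begin{align*}
s_z=w_zv_z(A_z)\leq w_zv_z(A_z\cup\{g_z\})\leq s_z,
\end{align*}
so no surplus changes. The new bundle satisfies (S1) and (S2) because it is cheap.

For termination, consider $\sum_iw_iv_i(A_i)=\sum_is_i+\sum_ip_i$. Sales strictly increase this quantity, since they replace bundles of price $0$ by bundles of positive price. The last update leaves it unchanged and shrinks the pool. Discounting does not change the allocation. Thus, no allocation is repeated, and PB terminates. The claims about the pool are the exit condition of the second loop.

It remains to prove \eqref{eq:outcome}. Surpluses never decrease, so a cheap set stays cheap. Moreover, a set stops being a bundle only when its price is $0$. Hence, {\em every set that is a bundle at some point is, at the end, either a bundle or cheap}.

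When the first loop ends, every nonempty bundle is contained in some $O_i$. Let $q_i$ be the number of nonempty bundles in $O_i$ at that time, so that $\sum_iq_i\leq n$. The rest of $O_i$ is cheap at that time. It follows that $O_i$ is the disjoint union of $q_i+1$ sets, each of which is, at the end, cheap or a nonempty bundle. Let $r_i$ be the total price of the nonempty final bundles contained in $O_i$, so that $\sum_ir_i\leq\sum_ip_i$. By subadditivity and (S1),
\begin{align*}
w_iv_i(O_i)\leq(q_i+1)\,s_i+r_i\leq(1+q_i+r_i)(1+s_i).
\end{align*}
So, $x_i=q_i+r_i$ satisfies \eqref{eq:outcome}.
\end{proof}

By (S1), a lottery over stable priced allocations for the same weights is ex-ante envy-free if all agents pay the same in expectation. We now choose the weights so that every agent pays $1$, except for agents whose weight is so large that payments hardly matter to them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
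Scale all valuations by a common factor so that $v_i(M)\leq1$ for every $i$. If they are not subadditive, let all bundles of $\bO$ be empty; then \eqref{eq:outcome} holds trivially with $\bx=\mathbf{0}$.

Fix $W>1$. For $\bw\in[1,W]^n$, let $F(\bw)$ be the set of all triples $(\bA,\bp,\bx)$ such that $(\bA,\bp)$ is stable, the pool is cheap and has at most $n-1$ items, and $\bx\geq\mathbf{0}$ satisfies \eqref{eq:outcome}. This set is nonempty by Lemma~\ref{lem:PB}. The allocation of any such triple satisfies (i) and (ii), since nobody envies a cheap set. It also satisfies (iii): by (S1), $v_i(A_j)>v_i(A_i)$ implies $p_j>p_i$, so we can order the agents by price.

Since $s_i\geq0$, every triple has $p_i\leq w_i\leq W$, and thus $\bx$ is bounded too. There are finitely many allocations, and, for each of them, membership in $F(\bw)$ is defined by weak inequalities between continuous functions of $(\bw,\bp,\bx)$. Hence, the graph of $F$ is compact. Let $\Pi(\bw)$ be the convex hull of the price vectors of the triples in $F(\bw)$. Each point of $\Pi(\bw)$ is a convex combination of $n+1$ such vectors by Carath\'eodory's theorem, so the graph of $\Pi$ is compact as well. For $\bar\bp\in[0,W]^n$, let
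\begin{align*}
B(\bar\bp)=\arg\max_{\bw'\in[1,W]^n}\ \sum_{i\in N}w'_i\,(1-\bar p_i).
\end{align*}
The correspondence $(\bw,\bar\bp)\mapsto B(\bar\bp)\times\Pi(\bw)$ maps the compact convex set $[1,W]^n\times[0,W]^n$ to itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem~\citep{Kakutani1941}, it has a fixed point $(\bw,\bar\bp)$. So, there is a finitely supported distribution over $F(\bw)$ with $\E[\bp]=\bar\bp$ and $\bw\in B(\bar\bp)$.

If $\bar p_i>1$, then $w_i=1$, and so $p_i\leq1$ in every triple, a contradiction. If $\bar p_i<1$, then $w_i=W$. Hence, for every agent $i$,
\begin{align}\label{eq:budget}
\bar p_i\leq1 \qquad\text{and}\qquad \frac{1-\bar p_i}{w_i}\leq\frac1W.
\end{align}
Taking expectations in (S1) and using \eqref{eq:budget}, we obtain
\begin{align}\label{eq:approxEF}
\E[v_i(A_j)]-u_i\leq\frac{\bar p_j-\bar p_i}{w_i}\leq\frac1W \quad\text{for all } i,j\in N.
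\end{align}
Let $\bar x_i=\E[x_i]$. By \eqref{eq:outcome} and \eqref{eq:budget}, $\sum_i\bar x_i\leq2n$. By \eqref{eq:outcome} and the Cauchy--Schwarz inequality,
\begin{align*}
w_iv_i(O_i)\leq\Big(\E\Big[\sqrt{(1+x_i)(1+s_i)}\Big]\Big)^2\leq(1+\bar x_i)\big(1+\E[s_i]\big)=(1+\bar x_i)(w_iu_i+1-\bar p_i).
\end{align*}
Dividing by $w_i$ and using \eqref{eq:budget} once more gives
\begin{align}\label{eq:approxEff}
v_i(O_i)\leq(1+\bar x_i)\Big(u_i+\frac1W\Big).
\end{align}

For each $W$, we now have a lottery over the finitely many allocations that satisfy (i)--(iii), and a vector $\bar\bx\geq\mathbf{0}$ of sum at most $2n$, for which \eqref{eq:approxEF} and \eqref{eq:approxEff} hold. These pairs lie in a compact set that does not depend on $W$. Any limit point as $W\rightarrow\infty$ is ex-ante envy-free and satisfies \eqref{eq:main}.
\end{proof}

To turn \eqref{eq:main} into a bound with the right leading constant, we use the following inequality.

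\begin{lemma}\label{lem:sum}
Let $\beta,c>0$. If $u_i\geq\beta$ and $x_i\geq0$ for every $i\in N$, and $\sum_ix_i\leq cn$, then
\begin{align*}
\sum_{i\in N}\min\{1,x_iu_i\}\leq\left(c+\frac12\sqrt{\frac c\beta}\right)\sum_{i\in N}u_i.
\end{align*}
\end{lemma}

\begin{proof}
Let $y_i=u_i-\beta$ and $y=\sum_iy_i$. We have
\begin{align*}
\min\{1,x_iu_i\}\leq\beta x_i+\min\{1,x_iy_i\}\leq\beta x_i+\sqrt{x_iy_i}.
\end{align*}
By the Cauchy--Schwarz inequality, the sum of these terms is at most $cn\beta+\sqrt{cny}$. The claim follows since $\sum_iu_i=n\beta+y$ is at least $n\beta$ and also at least $2\sqrt{n\beta y}$.
\end{proof}

\begin{theorem}\label{thm:price}
For normalized subadditive valuations, there is an ex-ante envy-free lottery $L$ whose outcomes satisfy (i)--(iii) and for which
\begin{align*}
\OPT\leq\left(\sqrt{\frac{n+1}2}+3\right)\SW(L).
\end{align*}
Hence, when items may be left unallocated, the price of BoBW fairness is $\sqrt{n/2}+O(1)$ for both additive and subadditive valuations.
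\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with an allocation $\bO$ of welfare $\OPT$. By subadditivity, ex-ante envy-freeness and (ii), every agent $i$ has
\begin{align*}
1=v_i(M)\leq\sum_{j\in N}\E[v_i(A_j)]+\E[v_i(P)]\leq(n+1)\,u_i.
\end{align*}
By \eqref{eq:main} and normalization, $v_i(O_i)\leq u_i+\min\{1,x_iu_i\}$. Summing over the agents and applying Lemma~\ref{lem:sum} with $c=2$ and $\beta=1/(n+1)$ proves the inequality. Since EFX implies EF1, the lottery is BoBW. The matching lower bound is Theorem~\ref{thm:lower}.
\end{proof}

Other choices of $\bO$ give guarantees for other objectives, such as the Nash welfare.

\begin{corollary}
For subadditive valuations, there is an ex-ante envy-free lottery whose outcomes satisfy (i)--(iii) and for which $\big(\prod_iu_i\big)^{1/n}\geq\frac13\max_{\bO}\big(\prod_iv_i(O_i)\big)^{1/n}$, where $\bO$ ranges over all allocations.
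\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with a maximizer $\bO$. The numbers $1+x_i$ have arithmetic mean at most $3$, and so their geometric mean is at most $3$.
\end{proof}

If all items must be allocated, these welfare guarantees survive with approximate fairness. By ex-ante $1/2$-envy-freeness and $1/2$-EFX we mean that the defining inequalities hold with their right-hand sides halved.

\begin{corollary}\label{cor:complete}
For subadditive valuations and any allocation $\bO$, there is a complete ex-ante $1/2$-envy-free lottery that satisfies \eqref{eq:main} and whose outcomes are $1/2$-EFX. For additive valuations, the same holds with EF1 in place of $1/2$-EFX.
\end{corollary}

\begin{proof}
Take the lottery of Theorem~\ref{thm:main} and hand out the pool in each outcome. However this is done, no agent loses value, and the expected value of agent $i$ for the new bundle of $j$ is at most $\E[v_i(A_j)]+\E[v_i(P)]\leq2u_i$. For the first claim, give the pool to the first agent $z$ in the order of (iii). Nobody envies $A_z$ or $P$, so $v_i(A_z\cup P)\leq2v_i(A_i)$ for every $i$.

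For the second claim, let the agents pick a favorite item of the pool in the order of (iii), until the pool is empty. By (ii), each picks at most once. If $i$ did not envy $j$, then removing the new item of $j$ removes any envy. If $i$ did envy $j$, then her turn came first, so by her own values she gained at least as much as $j$ did. Hence, EF1 is preserved.
\end{proof}

Some such loss is necessary: \citet{Feldman2024} showed that complete EFX allocations can be incompatible with ex-ante envy-freeness for subadditive valuations. We include a small instance of this kind.

\begin{example}\label{ex:complete}
Take two agents and $M=\{g_1,g_2,g_3\}$. Agent $i$ has value $6$ for any set that contains $M\setminus\{g_i\}$, value $4$ for any other set that contains $g_i$, and value $3$ for the remaining nonempty sets. These valuations are monotone and subadditive. In a complete EFX allocation, some agent $i$ gets $\{g_i\}$ and the other agent gets the rest. Then
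\begin{align*}
\big(v_1(A_2)-v_1(A_1)\big)+\big(v_2(A_1)-v_2(A_2)\big)=(6-4)+(3-4)>0,
\end{align*}
so no lottery over these allocations is ex-ante envy-free.
\end{example}

\section{Ternary Valuations} \label{sec:ternary}
We now turn to additive valuations with few levels, for which no item has to be left out. As in \citep{KV2025}, we assume in this section that no item is worthless to all agents. We again begin with the lower bound, which is the instance of \citet{KV2025} adjusted to values of $n$ that need not be squares.

\begin{theorem}\label{thm:ternary-lower}
For $n\geq4$ agents with normalized ternary valuations, the price of BoBW fairness is at least $\lfloor\sqrt n\rfloor/2$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$, and take $k$ blocks of $k$ items. For each block, one special agent has value $a=1/k$ for its items and $0$ for all others. The other $n-k$ agents have value $b=1/k^2$ for every item. Then $\OPT=k$. In an EF1 allocation, either no special agent gets two items, or each of the other $n-k\geq k^2-k$ agents gets an item. Either way, the special agents get at most $k$ items in total. So, each of the two groups contributes at most $1$ to the welfare of every outcome.
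\end{proof}

For the upper bound, we use the simultaneous eating rule of \citet{BM2001}, with ties handled as by \citet{Katta2006}, and round it as \citet{Aziz2020} does. We refer to this as {\sc Eat-and-Round} (ER); see Algorithm~\ref{alg:ER}. An agent is {\em active} while she has positive value for some item in the pool $P$. For an active agent $i$, let $C_i$ be the set of her most valuable items in $P$. For a set $X$ of active agents, let $C(X)=\bigcup_{i\in X}C_i$. The algorithm runs a clock $T$, and each active agent $i$ has a demand of $T-\sigma_i$, where $\sigma_i$ is the time at which she was last served. It maintains Hall's condition
\begin{align}\label{eq:hall}
\sum_{i\in X}(T-\sigma_i)\leq|C(X)| \quad\text{for every set $X$ of active agents.}
\end{align}
A nonempty set $X$ is {\em tight} if it satisfies \eqref{eq:hall} with equality.

\begin{algorithm}[ht]
\caption{\sc Eat-and-Round (ER)}
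\label{alg:ER}
$P\gets M$, $T\gets0$, and $\sigma_i\gets0$ for each $i\in N$\;
\While{$P\neq\varnothing$}
{
    Increase $T$ until some set is tight, and let $X$ be an inclusion-maximal tight set\;
    Divide $C(X)$ fractionally so that each $i\in X$ gets $T-\sigma_i$ units of $C_i$\;
    Let each $i\in X$ eat her share at unit speed during $(\sigma_i,T]$, and set $\sigma_i\gets T$\;
    Set $T_g\gets T$ for each $g\in C(X)$, and remove these items from $P$\;
}
For each agent $i$ and integer $r\geq1$, let slot $(i,r)$ hold what $i$ eats during $(r-1,r]$\;
Write this fractional matching of slots to items as a convex combination of matchings\;
\Return the corresponding lottery, in which each agent gets the items matched to her slots\;
\end{algorithm}

\begin{theorem}\label{thm:ternary}
For normalized additive valuations, ER returns a complete BoBW lottery $L$. If every agent has at most $d$ distinct positive item values, then $\OPT\leq\big(\frac12\sqrt{dn}+d\big)\SW(L)$. If the valuations are ternary, then $\OPT\leq\big(\frac12\sqrt n+2\big)\SW(L)$.
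\end{theorem}

\begin{proof}
We first check that ER is well defined. Some agent is active whenever $P\neq\varnothing$, so a tight set eventually appears. The required division of $C(X)$ exists by \eqref{eq:hall} and the fractional form of Hall's theorem, and it uses all of $C(X)$ since $X$ is tight. An active agent $i\notin X$ has $C_i\not\subseteq C(X)$, as otherwise $X\cup\{i\}$ would be tight too. So, she stays active, and her new set of favorite items is $C_i\setminus C(X)$. For any set $Y$ of such agents, subtracting the equality for $X$ from \eqref{eq:hall} for $X\cup Y$ shows that the demand of $Y$ is at most $|C(Y)\setminus C(X)|$. The agents of $X$ now have demand $0$, so \eqref{eq:hall} is maintained. Each iteration removes an item, and $T_g>0$ for every $g$.

We next show fairness. For $t>0$, let $f_i(t)$ be the largest value of agent $i$ for an item $g$ with $T_g\geq t$, or $0$ if there is no such item. This function is non-increasing. Agent $i$ eats at time $t$ exactly when $f_i(t)>0$, and what she eats then has value $f_i(t)$ to her. What anyone else eats at that time has value at most $f_i(t)$ to her. The lottery gives each item to each agent with probability equal to the fraction she ate. It is therefore ex-ante envy-free, and
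\begin{align}\label{eq:time}
u_i=\int_0^\infty f_i(t)\,dt\geq v_i(g)\,T_g \quad\text{for all } i\in N \text{ and } g\in M.
\end{align}

The decomposition into matchings exists because the bipartite matching polytope is integral. Each matching in it uses only edges of positive fractional weight, and covers all items and all slots that hold a full unit. In particular, the lottery is complete, and so ex-ante envy-freeness gives $u_i\geq1/n$. If $f_i(r)>0$, then slot $(i,r)$ is full and holds only items worth at least $f_i(r)$ to $i$. Any item in slot $(j,r+1)$ is worth at most $f_i(r)$ to $i$. Summing over $r\geq1$, agent $i$ does not envy $j$ once the item of slot $(j,1)$, if any, is removed. So, every outcome is EF1.

Finally, we bound the welfare. Let $\bO$ be an optimal allocation. When an agent $i$ is served at time $T$, she receives $T-\sigma_i\leq T$ units of items $g$ with $T_g=T$. Each service thus accounts for at most $1$ in the sum $\sum_g1/T_g$. An agent is served at most once for each of her positive value levels. Hence, the numbers $x_i=\sum_{g\in O_i}1/T_g$ sum to at most $dn$. By \eqref{eq:time} and normalization, $v_i(O_i)\leq\min\{1,x_iu_i\}$. Lemma~\ref{lem:sum} with $c=d$ and $\beta=1/n$ gives the first bound.

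For ternary valuations, let $\lambda_g$ be the fraction of item $g$ eaten by agents that value it at $b$. Each agent is served at most once at level $b$, so the numbers $x_i=\sum_{g\in O_i}\lambda_g/T_g$ sum to at most $n$. The rest of $g$ is eaten by agents that value it at $a$, the largest possible value. Therefore, using \eqref{eq:time} again,
\begin{align*}
\OPT-\SW(L)\leq\sum_{i\in N}\sum_{g\in O_i}\lambda_g\,v_i(g)\leq\sum_{i\in N}\min\{1,x_iu_i\}.
\end{align*}
Lemma~\ref{lem:sum} with $c=1$ and $\beta=1/n$ gives the second bound.
\end{proof}

Theorems~\ref{thm:ternary-lower} and~\ref{thm:ternary} show that the price of BoBW fairness is $\sqrt n/2+O(1)$ for ternary valuations. Theorems~\ref{thm:lower} and~\ref{thm:ternary}, with $d=2$, show that it is $\sqrt{n/2}+O(1)$ for personalized ternary valuations. Both statements hold whether or not the lottery is required to be complete.

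\end{document}
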